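# An Inverse Problem for Indefinite Backward Stochastic Linear-Quadratic Control and the Loewner Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indefinite backward stochastic linear-quadratic problem is considered, with deterministic coefficients, a uniformly convex cost, and one nonhomogeneous term, linear in the initial state. Its efficient frontier is the least value over terminal states with a given bound on the second moment. We ask whether the frontier, known only for small bounds, determines the time-varying weight on the martingale integrand when the other coefficients are given. For a scalar state, the Riccati equation is transformed into the chordal Loewner equation. The answer is then affirmative if the coefficients are Hölder continuous with exponent greater than $1/2$ and a coupling coefficient does not vanish, and it can be negative at exponent $1/2$. In a model problem whose weight is $\sqrt\kappa$ times a Brownian path, the answer is almost surely affirmative for $\kappa\le4$ and negative for $\kappa>4$. For a vector state, the answer is affirmative among piecewise analytic coefficients, provided that at each time the coupling matrix has rank at least two and is neither symmetric nor skew-symmetric.

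**Key words:** Backward stochastic differential equation, linear-quadratic, inverse problem, Riccati equation, Loewner equation.

**AMS subject classifications.** 93E20, 49N10, 49N45, 30C55.

## 1 Introduction

At a fixed initial time, the value function of a forward linear-quadratic (LQ) problem is a quadratic polynomial on a Euclidean space, so it amounts to finitely many numbers. For a controlled backward stochastic differential equation, the value function is defined on a space of random variables and can carry much more information. This paper examines how much of the cost functional can be read from a coarse summary of it.

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. The state equation is
$$dY=(AY+Bu+CZ)\,dt+Z\,dW,\qquad Y(T)=\xi, \tag{1.1}$$
where $\xi\in L^2_{\mathcal F_T}(\Omega;\mathbb R^n)$ and $u$ belongs to the space $\mathcal U$ of square-integrable, progressively measurable, $\mathbb R^m$-valued processes. For $g\in\mathbb R^n$, the cost is
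$$J_g(\xi;u)=\langle GY(0)+2g,Y(0)\rangle+\mathbb E\int_0^T\Big\langle\begin{pmatrix}Q&S_1^\top&S_2^\top\\S_1&R_{11}&R_{12}\\S_2&R_{21}&R_{22}\end{pmatrix}\begin{pmatrix}Y\\Z\\u\end{pmatrix},\begin{pmatrix}Y\\Z\\u\end{pmatrix}\Big\rangle dt. \tag{1.2}$$
The coefficients are bounded and deterministic. The weights may be indefinite, but the cost is assumed to be uniformly convex in $u$. Let $V_g(\xi)=\inf_{u}J_g(\xi;u)$, and define the *efficient frontier* by
$$\mathfrak F(g,M)=\inf\big\{V_g(\xi):\ \mathbb E[\xi\xi^\top]\le M\big\},\qquad M\ge0 .$$
Two problems are said to have the *same frontier near zero* if, for some $\varepsilon>0$, their frontiers agree whenever $|g|=1$ and $0\le M\le\varepsilon I$. For $n=1$ these data are a short piece of a single curve.

**Problem (INV).** Suppose that two problems differ only in the weight $R_{11}(\cdot)$ on $Z$ and have the same frontier near zero. Must the two weights coincide on $[0,T]$?

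The backward LQ problem with nonnegative weights was solved by Lim–Zhou [11]. Sun–Wu–Xiong [17] treated indefinite weights under uniform convexity, and Sun–Wen–Xiong [16] added nonhomogeneous terms, including the term in $g$ used here. Inverse optimal control goes back to Kalman [6]; see Li–Yao–Hu [9] and Cao–Li–Zou–Hu [2] for finite-horizon regulators, and Nakano [13] for stochastic systems. In those works one observes the optimal feedback or the optimal trajectories as time evolves. In Problem (INV) one observes only optimal values, for one fixed horizon, and the unknown is a function of time. We are not aware of earlier work on this question.

We show that the frontier determines the map from the terminal value to the initial value of the Riccati equation. For a Riccati equation with quadratic right-hand side, this map is linear fractional and has finitely many parameters. The Riccati equation of (1.1)–(1.2) also has a pole, whose effect is governed by the *coupling matrix*
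$$\Gamma=S_1-R_{12}R_{22}^{-1}S_2-(C-BR_{22}^{-1}R_{21})^\top(R_{11}-R_{12}R_{22}^{-1}R_{21}). \tag{1.3}$$
In the setting of [11], $\Gamma=-C^\top R_{11}$. Some coupling is necessary: if $C$, $S_1$ and $R_{12}$ vanish, then $R_{11}$ drops out of the Riccati equation. Our results are as follows.

* **Scalar state.** The answer is affirmative if one problem has $C^\alpha$ coefficients with $\alpha>1/2$ and $\Gamma$ nowhere zero. The competing weight need only be bounded and measurable, with almost everywhere nonzero coupling (Theorem 4.4).
* **Sharpness.** This fails for $\alpha=1/2$ (Example 4.5). In a model problem, a weight equal to $\sqrt\kappa$ times a Brownian path is almost surely determined if $\kappa\le 4$, and almost surely not if $\kappa>4$ (Corollary 4.6).
* **Vector state.** For piecewise analytic coefficients, with jumps allowed, the answer is affirmative if $\Gamma(t)$ always has rank at least two and is neither symmetric nor skew-symmetric (Theorem 4.9).

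The scalar results rest on a substitution that turns the Riccati equation into the chordal Loewner equation. Under the hypotheses above, the frontier encodes a curve in the half-plane, and the curve encodes the weight. Relations between Loewner chains and resolvents of self-adjoint operators are known in noncommutative probability; see Bauer [1], Schleißinger [15] and Jekel [4]. In the vector case we use instead the way in which the complex Riccati flow folds at its pole. The overall scheme there, which determines Taylor coefficients and then removes a layer, is that of Kohn–Vogelius [7] for the conductivity problem.

Section 2 lists the assumptions and the known results that we use. Section 3 relates the frontier to the Riccati equation. Section 4 treats Problem (INV), first for $n=1$ and then for general $n$. Section 5 contains concluding remarks.

## 2 Preliminaries

We write $\mathbb S^n$ for the real symmetric matrices, $\mathbb C_+$ for the open upper half-plane, $*$ for the conjugate transpose, and $[\,\cdot\,]_\alpha$ for the Hölder seminorm of exponent $\alpha\le1$. Objects belonging to a second problem carry a tilde. Every problem in this paper satisfies the following two conditions.

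**(A1)** The coefficients in (1.1)–(1.2) are deterministic, measurable and bounded. The matrix $G$ and the block matrix in (1.2) are symmetric.

**(A2)** For some $\delta>0$, we have $J_0(0;u)\ge\delta\,\mathbb E\int_0^T|u|^2dt$ for all $u\in\mathcal U$.

These conditions imply that $R_{22}$ is uniformly positive definite [17, Remark 5.4]. We use the reduction in [16, Section 4]. Let $\dot H+HA+A^\top H+Q=0$ with $H(0)=-G$, and put
$$\begin{aligned}\hat C&=C-BR_{22}^{-1}R_{21},&\hat S_1&=S_1-R_{12}R_{22}^{-1}S_2+\hat C^\top H,\\ \hat S_2&=S_2+B^\top H,&R&=R_{11}-R_{12}R_{22}^{-1}R_{21}+H.\end{aligned}$$
Take $u+R_{22}^{-1}R_{21}Z$ as the new control, apply Itô's formula to $\langle HY,Y\rangle$, and drop the hats from now on. The state equation keeps the form (1.1), condition (A2) is preserved, and
$$\begin{aligned}J_g(\xi;u)={}&2\langle g,Y(0)\rangle-\mathbb E\langle H(T)\xi,\xi\rangle\\&+\mathbb E\int_0^T\big[2\langle S_1Y,Z\rangle+2\langle S_2Y,u\rangle+\langle RZ,Z\rangle+\langle R_{22}u,u\rangle\big]dt .\end{aligned}\tag{2.1}$$
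In this notation $\Gamma=S_1-C^\top R$. Two problems that differ only in $R_{11}$ have the same $H$, and their reduced forms differ only in $R$, with $\tilde R-R=\tilde R_{11}-R_{11}$. The reduction preserves Hölder continuity and piecewise analyticity.

Let $\mathcal B(\Sigma)=B+\Sigma S_2^\top$, $\mathcal C(\Sigma)=C+\Sigma S_1^\top$ and $\mathcal R(\Sigma)=I+\Sigma R$. The Riccati equation is
$$\dot\Sigma=A\Sigma+\Sigma A^\top-\mathcal B(\Sigma)R_{22}^{-1}\mathcal B(\Sigma)^\top-\mathcal C(\Sigma)\mathcal R(\Sigma)^{-1}\Sigma\,\mathcal C(\Sigma)^\top. \tag{2.2}$$

**Proposition 2.1** ([17, Theorem 6.2], [16, Proposition 4.1]). *Equation (2.2) has a solution $\Sigma\in C([0,T];\mathbb S^n)$ such that $\Sigma(T)=0$ and $\mathcal R(\Sigma)^{-1}$ is essentially bounded.*

The letter $\Sigma$ will denote this solution.

We next recall the chordal Loewner equation; see [8, Chapters 3 and 4]. For a continuous real function $\omega$, called the *driver*, consider
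$$\partial_\sigma\psi_\sigma(z)=\frac2{\psi_\sigma(z)-\omega(\sigma)},\qquad\psi_0(z)=z\in\mathbb C_+ .$$
The *hull* at time $\sigma$ is the set of points whose solution does not survive up to that time. The map $\psi_\sigma$ is the unique conformal map from the complement of the hull onto $\mathbb C_+$ with $\psi_\sigma(z)-z\to0$ at infinity. It satisfies $\psi_\sigma(z)=z+2\sigma/z+O(z^{-2})$.

A *slit* is a simple arc in $\mathbb C_+$ that runs from a real base point to a point of $\mathbb C_+$. A *crosscut* is a simple arc in $\mathbb C_+$ that joins two different real points.

**Proposition 2.2.**

(i) ([8]) *Every slit can be parametrized so that its initial arcs are the hulls of a continuous driver $\omega$. The base point is $\omega(0)$, and $|\omega-\omega(0)|$ is at most a universal constant times the diameter of the slit.*

(ii) (Marshall–Rohde [12], Lind [10]) *If $[\omega]_{1/2}<4$, the hulls are slits.*

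(iii) (Rohde–Schramm [14], Zhan [19, Proposition 1.1 and Theorem 1.1]) *Let $\omega$ be $\sqrt\kappa$ times a Brownian motion. If $\kappa\le4$, the hulls are almost surely slits. If $\kappa>4$ and $x>0$, then almost surely the first time $T_x$ at which $x$ lies in the closure of the hull is finite, and the boundary in $\mathbb C_+$ of the hull at that time is a crosscut.*

Applying (ii) on short consecutive intervals and concatenating shows that every $C^\alpha$ driver with $\alpha>1/2$ generates slits.

## 3 A characterization of the frontier in terms of the Riccati equation

Since $\mathcal R(\Sigma)^{-1}$ is bounded, the right-hand side of (2.2) is bounded and holomorphic in a tube of complex symmetric matrices around $\Sigma$. Hence, for each small complex symmetric $\Pi$, equation (2.2) has a unique solution $\Sigma^\Pi$ on $[0,T]$ with $\Sigma^\Pi(T)=\Pi$. This solution stays in the tube and is holomorphic in $\Pi$.

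**Theorem 3.1.** *Let (A1)–(A2) hold and let $\varepsilon>0$. There is $\lambda_0>0$ such that, for $|g|=1$, $\Lambda\ge\lambda_0I$ and $\Pi=(\Lambda-H(T))^{-1}$,*
$$\min_{0\le M\le\varepsilon I}\big\{\mathfrak F(g,M)+\operatorname{tr}(\Lambda M)\big\}=-\langle\Sigma^\Pi(0)g,g\rangle. \tag{3.1}$$
*Consequently, two problems with the same frontier near zero have the same map $\Lambda\mapsto\Sigma^\Pi(0)$ for large $\Lambda$. For $n=1$ the converse also holds.*

*Proof.* Evaluate $\mathcal B,\mathcal C,\mathcal R$ at $\Sigma^\Pi$. Let $X$ solve the linear equation
$$dX=(-A^\top X+S_1^\top\bar Z+S_2^\top\bar u)\,dt+(-C^\top X+S_1\bar Y+R\bar Z)\,dW,\qquad X(0)=g,$$
where
$$\bar Y=-\Sigma^\Pi X,\qquad\bar Z=\mathcal R^{-1}\Sigma^\Pi\mathcal C^\top X,\qquad\bar u=R_{22}^{-1}\mathcal B^\top X .$$
This is the construction of [16, Theorem 4.2] with a nonzero terminal value for the Riccati equation. The diffusion coefficient of $\bar Y$ is $\Sigma^\Pi\mathcal C^\top X-\Sigma^\Pi R\bar Z=\bar Z$, and by (2.2) its drift is $A\bar Y+B\bar u+C\bar Z$. Thus $(\bar Y,\bar Z)$ is the state for the control $\bar u$ and the terminal value $\xi_\Lambda=-\Pi X(T)$. Moreover, $R_{22}\bar u+S_2\bar Y=B^\top X$.

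Write $J_g(\xi;u)+\mathbb E\langle\Lambda\xi,\xi\rangle=2\langle g,Y(0)\rangle+q(\xi,u)$, where $q$ is a quadratic form. By (A2) and the standard estimate for (1.1), $q\ge0$ when $\lambda_0$ is large. Itô's formula for $\langle X,Y\rangle$ shows that the derivative of the penalized functional at $(\xi_\Lambda,\bar u)$ in the direction $(\xi,u)$ is
$$2\,\mathbb E\langle X(T)+\Pi^{-1}\xi_\Lambda,\xi\rangle=0 .$$
So $(\xi_\Lambda,\bar u)$ is a minimizer. The minimum is $\langle g,\bar Y(0)\rangle$, that is,
$$\min_\xi\big\{V_g(\xi)+\mathbb E\langle\Lambda\xi,\xi\rangle\big\}=-\langle\Sigma^\Pi(0)g,g\rangle. \tag{3.2}$$

Since $\Lambda>0$, this gives "$\ge$" in (3.1). The coefficients of the equation for $X$ are bounded uniformly in $\Pi$, so $\mathbb E|\xi_\Lambda|^2\le\varepsilon$ when $\lambda_0$ is large. The choice $M=\mathbb E[\xi_\Lambda\xi_\Lambda^\top]$ then gives equality.

Now let $n=1$. The function $\Lambda\mapsto\mathbb E\xi_\Lambda^2$ is continuous and positive, and tends to zero at infinity, so it takes every small positive value $M$. For such $M$, (3.2) gives
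$$\mathfrak F(g,M)=\max_{\Lambda\ge\lambda_0}\{-\Sigma^\Pi(0)-\Lambda M\}.$$
Also $\mathfrak F(g,0)=V_g(0)=-\Sigma(0)$ by [16, Theorem 4.3], and $\Sigma(0)=\lim_{\Lambda\to\infty}\Sigma^\Pi(0)$. Taking the same $\lambda_0$ for both problems proves the converse. ∎

## 4 Recovery of the weight

### 4.1 The case of $n=1$

The dimension $m$ of the control remains arbitrary. With $\varrho=1+\Sigma R$, define the bounded functions
$$N=\frac R\varrho,\quad L=\frac{S_1}\varrho,\quad c=\frac{\mathcal C(\Sigma)}\varrho,\quad a=A-\mathcal B(\Sigma)R_{22}^{-1}S_2-c\Sigma S_1,\quad K=\Sigma S_1L+S_2^\top R_{22}^{-1}S_2 .$$
Let $p>0$ and $k$ solve
$$\dot p=(c^2-2a)p,\quad p(T)=1,\qquad\quad p\dot k=K+2cL-c^2N,\quad k(T)=-H(T), \tag{4.1}$$
and put
$$U=k+\frac Np,\qquad\gamma=\frac{L-cN}p=\frac\Gamma{p\varrho^2},\qquad\tau(t)=\frac12\int_0^t\gamma(s)^2ds. \tag{4.2}$$
Consider the equation
$$\partial_tF_t(z)=\frac{\gamma(t)^2}{F_t(z)-U(t)},\qquad F_T(z)=z. \tag{4.3}$$
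This is a Loewner equation with the measurable driver $U$, run with the clock $\tau$.

For $z\in\mathbb C_+$, the imaginary part of $F_t(z)$ does not decrease as $t$ decreases, so the solution exists on $[0,T]$. It also exists for all large complex $z$. Let $f_t$ be the flow map of (4.3) from time $t$ to time $0$. It is an injective holomorphic self-map of $\mathbb C_+$, and
$$F_0=f_t\circ F_t,\qquad f_t(z)=z-2\tau(t)/z+O(z^{-2}). \tag{4.4}$$
If $U=\omega\circ\tau$ with $\omega$ continuous, the chain rule gives $f_t=\psi_{\tau(t)}^{-1}$. We call $\mathcal K=\mathbb C_+\setminus F_0(\mathbb C_+)$ the *hull of the problem*. By the normalization (4.4), $\mathcal K$ determines $F_0$.

**Proposition 4.1.** *Let $n=1$ and let (A1)–(A2) hold. For large $\Lambda$ and $\Pi=(\Lambda-H(T))^{-1}$,*
$$\Sigma^\Pi(t)=\Sigma(t)+\frac1{p(t)\,[k(t)-F_t(-\Lambda)]}. \tag{4.5}$$
*Two such problems have the same frontier near zero if and only if they have the same numbers $\Sigma(0)$, $p(0)$, $k(0)$ and the same hull.*

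*Proof.* For small $d$ we have
$$\mathcal R(\Sigma+d)=\varrho\,(1+Nd),\qquad\mathcal C(\Sigma+d)=\varrho\,(c+Ld),\qquad\varrho\Sigma+\varrho d=\varrho\Sigma\,(1+Nd)+d.$$
Hence $\Sigma+d$ solves (2.2) if and only if
$$\dot d=2ad-Kd^2-\frac{(c+Ld)^2d}{1+Nd}.$$
In terms of $w=1/d$, this reads
$$\dot w=(c^2-2a)w+K+2cL-c^2N+\frac{(L-cN)^2}{w+N}.$$
Substitute $w=p(k-F)$, so that $w+N=p(U-F)$. By (4.1), the equation becomes (4.3). Since $F_t(-\Lambda)=-\Lambda+O(1/\Lambda)$ uniformly in $t$, these substitutions are valid for large $\Lambda$. The two sides of (4.5) agree at $T$, so (4.5) follows.

In particular,
$$\Sigma^\Pi(0)=\Sigma(0)+\frac1{p(0)\Lambda}-\frac{k(0)}{p(0)\Lambda^2}+O(\Lambda^{-3}).$$
Thus the map $\Lambda\mapsto\Sigma^\Pi(0)$ determines the three numbers. It then determines $F_0$ on a half-line by (4.5), and on $\mathbb C_+$ by analytic continuation. Conversely, these data determine the map. Theorem 3.1 completes the proof. ∎

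The frontier therefore records the final hull but not the order in which it was grown. A slit, however, can be grown in only one order.

**Lemma 4.2.** *Suppose that $\mathcal K$ is a slit, with driver $\omega$ on $[0,\sigma_1]$. Then $\tau(T)=\sigma_1$, and $U(t)=\omega(\tau(t))$ for almost every $t$ with $\gamma(t)\ne0$.*

*Proof.* By (4.4), the set $\mathbb C_+\setminus f_t(\mathbb C_+)$ is a relatively closed subset of the slit. Its union with the closed lower half-plane is connected, because $f_t(\mathbb C_+)$ is simply connected. Hence it is an initial arc of the slit, possibly empty. Comparing expansions at infinity gives $f_t=\psi_{\tau(t)}^{-1}$ and $\tau(T)=\sigma_1$.

Thus $F_t(i)=\psi_{\tau(t)}(F_0(i))$. Differentiating in $t$ gives
$$\frac{\gamma(t)^2}{F_t(i)-U(t)}=\frac{\gamma(t)^2}{F_t(i)-\omega(\tau(t))}\qquad\text{a.e.}\qquad∎$$

It remains to pass from $\omega$ to $R$. The clock $\tau$ and the functions $\Sigma,p,k$ all depend on the unknown weight, which leads to an ordinary differential equation that is only Hölder continuous. We handle it by Young integration along a monotone component, in the spirit of the averaging method of Catellier–Gubinelli [3].

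**Lemma 4.3.** *Let $\omega$ and $b$ be of class $C^\alpha$ with $\alpha>1/2$, and let $\mathcal G$ be smooth on a convex open set. Suppose that $x=(x_1,\dots,x_d)$ and $\tilde x$ solve*
$$\dot x=\mathcal G\big(x,\omega(x_1),b(t)\big)\quad\text{on }[0,T],$$
*with $x(T)=\tilde x(T)$ and $\dot x_1>0$ everywhere. Then $x=\tilde x$.*

*Proof.* Both solutions are of class $C^{1,\alpha}$. It suffices to show that if they agree at some $t_0>0$, then they agree on an interval $[t_0-\varepsilon,t_0]$.

Put $y=x-\tilde x$ and $\chi_\theta=\tilde x_1+\theta y_1$ for $0\le\theta\le1$. The derivatives of $x$ and $\tilde x$ agree at $t_0$. Hence, for small $\varepsilon$, $\dot\chi_\theta$ has a positive lower bound on this interval, uniformly in $\theta$. Below, all norms are taken on this interval, and the constants $c_i$ do not depend on $\varepsilon$. Note that $\|y\|_\infty\le\varepsilon^\alpha[y]_\alpha$.

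The mean value formula gives
$$\dot y=q_0(t)y+q_1(t)\big[\omega(x_1)-\omega(\tilde x_1)\big],$$
with $q_0$ bounded and $q_1\in C^\alpha$. If the function $\omega$ in the bracket is smooth, then
$$\int_s^tq_1\big[\omega(x_1)-\omega(\tilde x_1)\big]dr=\int_0^1\!\!\int_s^t\frac{q_1y_1}{\dot\chi_\theta}\,d(\omega\circ\chi_\theta)\,d\theta. \tag{4.6}$$
For $\alpha>1/2$, Young's inequality [18] states that
$$\Big|\int_s^tf\,dh\Big|\le c_1[h]_\alpha\big(\|f\|_\infty+[f]_\alpha|t-s|^\alpha\big)|t-s|^\alpha .$$
So the left side of (4.6) is at most $c_2[\omega]_\alpha\,\varepsilon^\alpha[y]_\alpha|t-s|^\alpha$ in norm. Mollifying $\omega$, with $x$, $\tilde x$ and $q_1$ held fixed, extends this bound to $\omega\in C^\alpha$.

It follows that $[y]_\alpha\le c_3\varepsilon^\alpha[y]_\alpha$. Hence $y=0$ on the interval when $\varepsilon$ is small. ∎

**Theorem 4.4.** *Let $n=1$, and consider two problems that satisfy (A1)–(A2) and differ only in $R_{11}$. Assume that the coefficients of the first are of class $C^\alpha$ with $\alpha>1/2$, that $\Gamma(t)\ne0$ for all $t\in[0,T]$, and that $\tilde\Gamma\neq0$ almost everywhere. If the two problems have the same frontier near zero, then $\tilde R_{11}=R_{11}$ almost everywhere.*

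*Proof.* For the first problem, $\varrho$ is of class $C^\alpha$ and, by Proposition 2.1, never zero. Hence $U\in C^\alpha$, and $\gamma$ is continuous and never zero. Therefore $\omega=U\circ\tau^{-1}$ is of class $C^\alpha$, and $\mathcal K$ is a slit with driver $\omega$.

By Proposition 4.1, $\tilde{\mathcal K}=\mathcal K$. Lemma 4.2 gives $\tilde\tau(T)=\tau(T)$ and $\tilde U=\omega\circ\tilde\tau$ almost everywhere. So both problems satisfy, almost everywhere,
$$N=p\,(\omega(\tau)-k),\qquad\varrho^{-1}=1-\Sigma N. \tag{4.7}$$

The weight $R$ enters (2.2), (4.1) and the equation $\dot\tau=(L-cN)^2/(2p^2)$ only through $N$ and $\varrho^{-1}$. Substituting (4.7), we find that $x=(\tau,\Sigma,p,k)$ and $\tilde x$ solve the same system of the form in Lemma 4.3. Here $b$ consists of the entries of $A,B,C,S_1,S_2,R_{22}^{-1}$, and $\mathcal G$ is a polynomial in its arguments and $1/p$, defined on $\{p>0\}$.

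Both solutions equal $(\tau(T),0,1,-H(T))$ at time $T$, and $\dot\tau>0$. Thus $x=\tilde x$. By (4.7), $R=\varrho N=\tilde\varrho\tilde N=\tilde R$ almost everywhere. ∎

To test the hypotheses, we use the *model problem*
$$dY=Z\,dW,\qquad J_g(\xi;u)=2gY(0)+\mathbb E\int_0^T\big[2\sqrt2\,YZ+R(t)Z^2+u^2\big]dt. \tag{4.8}$$
It satisfies (A1)–(A2) for every bounded measurable $R$. Here $\Sigma=k=0$, $p=1$, $\Gamma=\gamma=\sqrt2$, $\tau(t)=t$ and $U=R$.

**Example 4.5.** Theorem 4.4 is false for $\alpha=1/2$. In (4.8), take $T=1$ and
$$R(t)=\sqrt2\,\big(3\sqrt{1-t}-2\big).$$
This is the known driver of a half-circle [5, 10]. With $w=F_t/\sqrt2+2$ and $s=\sqrt{1-t}$, equation (4.3) becomes $\dot w=1/(w-3s)$. Differentiation shows that $(w-s)^2/(w-2s)$ is constant. Comparing $t=0$ with $t=1$ gives
$$F_0(z)+2/F_0(z)=z,$$
so $F_0$ is odd near infinity. Replacing $R$ by $-R$ replaces $F_0(z)$ by $-F_0(-z)$. By Proposition 4.1, the $C^{1/2}$ weights $R$ and $-R$ have the same frontier near zero.

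Call a weight in (4.8) *identifiable* if every bounded measurable weight with the same frontier near zero equals it almost everywhere.

**Corollary 4.6.** *In the model problem, every weight with $[R]_{1/2}<4$ is identifiable. If $R$ is $\sqrt\kappa$ times a fixed sample path of a Brownian motion, then for almost every path $R$ is identifiable when $\kappa\le4$ and is not identifiable when $\kappa>4$.*

*Proof.* The positive assertions follow from Propositions 2.2 and 4.1 and Lemma 4.2.

Let $\kappa>4$. The times $T_x$ are monotone in $x>0$ and are distributed as $x^2T_1$. Hence, almost surely, there is $t_1<T$ at which the hull is bounded by a crosscut.

Trace this crosscut from either end. By Proposition 2.2(i), each direction gives a bounded continuous driver on a half-open interval. The complements of the initial arcs converge, in the sense of Carathéodory, to the unbounded side of the crosscut. By the kernel theorem and (4.4), each interval is $[0,t_1)$, and each driver produces the same map $f_{t_1}$ as $R$.

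Continue both drivers by $R$ on $[t_1,T]$. By (4.4), the resulting weights have the same map $F_0$ as $R$, and hence the same frontier near zero. They are continuous at $0$ with different values there, so at least one differs from $R$ on an interval. ∎

### 4.2 The general case

Let $\mathfrak H$ be the set of complex symmetric $n\times n$ matrices with positive definite imaginary part. This set is open and convex, and for $P\in\mathfrak H$ both $P$ and $P+R(t)$ are invertible. For the inverse $P$ of a solution, equation (2.2) becomes
$$\dot P=\mathcal Q(t,P)+\mathcal S(t,P)^\top(P+R)^{-1}\mathcal S(t,P), \tag{4.9}$$
where
$$\mathcal S=C^\top P+S_1,\qquad\mathcal Q=-PA-A^\top P+(B^\top P+S_2)^\top R_{22}^{-1}(B^\top P+S_2).$$

**Lemma 4.7.** *For $0\le s\le t\le T$, the flow of (4.9) from time $t$ to time $s$ is an injective holomorphic map $\Phi_{s,t}:\mathfrak H\to\mathfrak H$.*

*Proof.* For a solution $P$, put
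$$\Theta=-(P+R)^{-1}\mathcal S,\qquad\mathcal A=A+C\Theta-BR_{22}^{-1}(B^\top P+S_2).$$
Let $P'$ be a second solution and $D=P-P'$. Subtracting the two equations gives
$$-\dot D=\mathcal A'^\top D+D\mathcal A+\Theta'^\top D\Theta .$$
Taking $P'=\bar P$, we find that $\mathcal I=\operatorname{Im}P$ satisfies
$$-\dot{\mathcal I}=\mathcal A^*\mathcal I+\mathcal I\mathcal A+\Theta^*\mathcal I\Theta. \tag{4.10}$$
Consequently, for any two solutions and any $r>0$, the matrix
$$\mathbf K=\begin{pmatrix}r\mathcal I&D^*\\D&r\mathcal I'\end{pmatrix}\quad\text{satisfies}\quad-\dot{\mathbf K}=\mathbf A^*\mathbf K+\mathbf K\mathbf A+\mathbf T^*\mathbf K\mathbf T,$$
where $\mathbf A=\operatorname{diag}(\mathcal A,\overline{\mathcal A'})$ and $\mathbf T=\operatorname{diag}(\Theta,\overline{\Theta'})$. By variation of constants and Picard iteration, this Lyapunov equation preserves positive semidefiniteness backward in time.

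Suppose that $P$ exists in $\mathfrak H$ on $(t_*,t]$. Let $P'$ be the solution with $P'(t_*)=iI$. It exists in $\mathfrak H$ on some interval $[t_*,t_1]$ with $t_*<t_1\le t$. Choose $r$ so that $\mathbf K(t_1)\ge0$. Then $\mathbf K\ge0$ on $(t_*,t_1]$, and therefore $|Dx|^2\le c_1x^*\mathcal Ix$ there for all $x$.

If $x$ is a real unit eigenvector of $\mathcal I$ with eigenvalue $\mu$, it follows that $(\mu-x^\top\mathcal I'x)^2\le c_1\mu$. So the eigenvalues of $\mathcal I$ stay in a compact subset of $(0,\infty)$, and then $D$ is bounded. Thus $P$ stays in a compact subset of $\mathfrak H$ and can be continued. This proves global existence. Injectivity and holomorphy follow from uniqueness and from holomorphic dependence on the terminal value. ∎

Call a function *piecewise analytic* if there is a finite partition of $[0,T]$ such that, on each piece $(t_{l-1},t_l]$, it agrees with a function that is real analytic near $[t_{l-1},t_l]$. Assume now that the coefficients are piecewise analytic. Fix $t_0\in(0,T]$ and extend them holomorphically from the left of $t_0$ to a disc centered at $t_0$.

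Let $v$ be a real unit vector with $\beta:=v^\top\Gamma(t_0)v\ne0$, and set
$$E=I-vv^\top,\qquad P_0=-R(t_0)+iE,\qquad e=\mathcal S(t_0,P_0)^\top v .$$
The point $P_0$ lies both on the boundary of $\mathfrak H$ and on the pole of (4.9). Since $\mathcal S(t_0,P_0)v=\Gamma(t_0)v$, we have $v^\top e=\beta$. By taking a Schur complement, we also see that for $D\in\mathbb S^n$,
$$v^\top Dv>0\quad\Longrightarrow\quad E+rD+O(r^2)>0\ \text{ for all small }r>0. \tag{4.11}$$

We remove the pole by a change of time. Let $y(t,P)=i^{1-n}\det(P+R(t))$, and let $\mathcal N(t,P)$ be $y$ times the right-hand side of (4.9). Both are holomorphic near $(t_0,P_0)$. The adjugate of $iE$ is $i^{n-1}vv^\top$, so at $(t_0,P_0)$ we have
$$y=0,\qquad\partial_Py\,[D]=v^\top Dv,\qquad\mathcal N=ee^\top .$$
For small complex $\sigma$ and $\Lambda$ near $P_0$, let $(\mathbf t,\mathbf P)(\sigma,\Lambda)$ solve
$$\partial_\sigma\mathbf t=y(\mathbf t,\mathbf P),\qquad\partial_\sigma\mathbf P=\mathcal N(\mathbf t,\mathbf P),\qquad(\mathbf t,\mathbf P)(0,\Lambda)=(t_0,\Lambda). \tag{4.12}$$
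At $(0,P_0)$ we have $\partial_\sigma\mathbf t=0$ and $\partial^2_\sigma\mathbf t=\beta^2$. By the implicit function theorem, $(\mathbf t-t_0)/\sigma$ has a unique small zero $\sigma_*(\Lambda)$. Define
$$\iota(\Lambda)=\mathbf P(\sigma_*(\Lambda),\Lambda).$$
This is the second point at which the curve (4.12) meets the time slice $\{t=t_0\}$.

**Lemma 4.8.** *For every $s<t_0$ close enough to $t_0$, the map $\Phi_{s,t_0}$ extends to a holomorphic map $\phi$ from a ball centered at $P_0$ into $\mathfrak H$. For $\Lambda$ and $\Lambda'$ close to $P_0$, we have $\phi(\Lambda)=\phi(\Lambda')$ if and only if $\Lambda'\in\{\Lambda,\iota(\Lambda)\}$.*

*Proof.* By the holomorphic Morse lemma with parameters, we may replace $\sigma$ by a local coordinate $\zeta=\zeta(\sigma,\Lambda)$ such that
$$\mathbf t=t_0+\tfrac12(\zeta^2-\zeta_0^2),\qquad\text{where }\zeta_0=\zeta(0,\Lambda),$$
with $\zeta(0,P_0)=0$ and $\partial_\sigma\zeta(0,P_0)=|\beta|$. Write $\mathbf P=\mathcal P(\zeta,\Lambda)$, and put $r=\sqrt{2(t_0-s)}$.

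Let $\Lambda\in\mathfrak H$ be close to $P_0$. As $t$ decreases from $t_0$ to $s$, follow the continuous branch $\zeta(t)=\sqrt{\zeta_0^2-2(t_0-t)}$ that starts at $\zeta_0$. As long as $\zeta(t)\ne0$, the function $\mathcal P(\zeta(t),\Lambda)$ solves (4.9), and so it equals $\Phi_{t,t_0}(\Lambda)$. The value $\zeta=0$ is never reached: it would give $y=0$ at a point of $\mathfrak H$. Hence
$$\Phi_{s,t_0}(\Lambda)=\mathcal P\Big(\pm i\sqrt{r^2-\zeta_0^2},\,\Lambda\Big).$$

Next,
$$\operatorname{Im}\mathcal P(\pm ir,P_0)=E\pm\frac r{|\beta|}\operatorname{Re}(ee^\top)+O(r^2),\qquad v^\top\operatorname{Re}(ee^\top)v=\beta^2 .$$
Fix a small $r$. By (4.11), the plus sign gives a point of $\mathfrak H$, while the minus sign gives a point outside the closure of $\mathfrak H$. So the sign is plus for $\Lambda$ near $P_0$, and the formula with the plus sign defines $\phi$.

Thus $\phi(\Lambda)=\mathbf P(\sigma_s(\Lambda),\Lambda)$, where $\sigma_s(\Lambda)$ is a simple, locally unique root of $\mathbf t(\sigma,\Lambda)=s$. By the flow property, $\sigma_*(\Lambda)+\sigma_s(\iota(\Lambda))$ is a nearby root, so it equals $\sigma_s(\Lambda)$. Hence $\phi(\iota(\Lambda))=\phi(\Lambda)$.

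Conversely, suppose that $\phi(\Lambda)=\phi(\Lambda')$. Then (4.12) carries $(t_0,\Lambda)$ to $(t_0,\Lambda')$ in the small time $\sigma_s(\Lambda)-\sigma_s(\Lambda')$. This time must be $0$ or $\sigma_*(\Lambda)$. ∎

**Theorem 4.9.** *Consider two problems with piecewise analytic coefficients that satisfy (A1)–(A2) and differ only in $R_{11}$. Assume one of the following.*

(a) *For every $t\in(0,T]$, the matrix $\Gamma(t)$ has rank at least two and is neither symmetric nor skew-symmetric.*

(b) *For every $t\in(0,T]$, we have $\Gamma(t)+\Gamma(t)^\top\ne0$. Moreover, $\tilde R_{11}-R_{11}$ is continuous and vanishes at $T$.*

*If the two problems have the same frontier near zero, then $\tilde R_{11}=R_{11}$ on $(0,T]$. If the coefficients are analytic on $[0,T]$, the conditions on $\Gamma$ are needed only at $t=T$.*

*Proof.* **Step 1: localization.** By Theorem 3.1, $\Sigma^\Pi(0)=\tilde\Sigma^\Pi(0)$ for small real $\Pi>0$, and hence for all small complex symmetric $\Pi$. When $\Pi^{-1}\in\mathfrak H$, we have $\Sigma^\Pi(0)=\Phi_{0,T}(\Pi^{-1})^{-1}$. The identity theorem gives $\Phi_{0,T}=\tilde\Phi_{0,T}$ on $\mathfrak H$.

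Let $t_0$ be the least $t\in[0,T]$ such that $R=\tilde R$ on $(t,T]$, and suppose that $t_0>0$. In the analytic case this forces $t_0=T$. The maps $\Phi_{t_0,T}$ and $\tilde\Phi_{t_0,T}$ coincide and have open image, so $\Phi_{0,t_0}=\tilde\Phi_{0,t_0}$. To the left of $t_0$ we have
$$\tilde R(t)-R(t)=(t-t_0)^j\Delta+O(|t-t_0|^{j+1})$$
for some $j\ge0$ and some nonzero $\Delta\in\mathbb S^n$. Under (b), $j\ge1$.

Let $v$ be a unit vector with $\beta\neq0$, to be specified below. For small $\varepsilon>0$, put $\Lambda_\varepsilon=P_0-\varepsilon\beta^2vv^\top$, so that $y(t_0,\Lambda_\varepsilon)=-\varepsilon\beta^2$. Along the curve (4.12) issued from $\Lambda_\varepsilon$, for $|\sigma|\le3\varepsilon$,
$$\mathbf t-t_0=\beta^2\big(\tfrac12\sigma^2-\varepsilon\sigma\big)+O(\varepsilon|\sigma|^2),\qquad\sigma_*=2\varepsilon+O(\varepsilon^2). \tag{4.13}$$
In particular, $\iota(\Lambda_\varepsilon)-\Lambda_\varepsilon=2\varepsilon ee^\top+O(\varepsilon^2)\ne0$.

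In each of the next two steps we show that, for $s<t_0$ close to $t_0$, the map $\tilde\Phi_{s,t_0}$ also extends to a holomorphic map $\tilde\phi$ from a ball around $P_0$ into $\mathfrak H$. The identity theorem then gives $\Phi_{0,s}\circ\phi=\tilde\Phi_{0,s}\circ\tilde\phi$ near $P_0$. By Lemma 4.8 and the injectivity of $\tilde\Phi_{0,s}$,
$$\tilde\phi(\Lambda_\varepsilon)=\tilde\phi(\iota(\Lambda_\varepsilon))\qquad\text{for all small }\varepsilon>0. \tag{4.14}$$
We derive a contradiction from (4.14).

**Step 2: the case $j=0$.** Here (a) holds. Write $\Gamma=\Gamma(t_0)$. We claim that $\Gamma v$ and $\Delta v$ are linearly independent for some $v$.

Otherwise $\Delta v=\mu(v)\Gamma v$ whenever $\Gamma v\ne0$. If $\Gamma v$ and $\Gamma w$ are independent, linearity gives $\mu(v)=\mu(v+w)=\mu(w)$. Since $\Gamma$ has rank at least two, $\mu$ is constant. Then $\Delta=\mu\Gamma$ with $\mu\neq0$, so $\Gamma$ is symmetric, contrary to (a).

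This independence and the condition $\beta\ne0$ each hold outside a proper algebraic set. Choose $v$ satisfying both.

The matrix $P_0+\tilde R(t_0)=\Delta+iE$ is invertible. Indeed, a null vector $x$ satisfies $x^*Ex=0$, so it is a multiple of $v$, whereas $\Delta v\ne0$. Thus the second Riccati equation is regular near $(t_0,P_0)$, and its flow $\tilde\phi$ from $t_0$ to $s$ is holomorphic and injective near $P_0$.

At $(t_0,P_0)$, the vector $\tilde\Theta v=-(\Delta+iE)^{-1}\Gamma v$ is not a multiple of $v$, because $\Gamma v$ and $\Delta v$ are independent. By (4.10), the solution issued from $P_0$ satisfies
$$-\frac d{dt}\,v^\top(\operatorname{Im}\tilde P)v\,\Big|_{t=t_0}=|E\tilde\Theta v|^2>0 .$$
By (4.11), $\tilde\phi(P_0)\in\mathfrak H$ for $s$ close to $t_0$. Hence (4.14) holds, which contradicts the injectivity of $\tilde\phi$.

**Step 3: the case $j\ge1$.** Choose $v$ with $\beta\ne0$ and $v^\top\Delta v\ne0$. The two problems have the same $P_0$, $e$ and $\beta$, so Lemma 4.8 and (4.13) apply to both. From (4.14) we obtain $\tilde\iota(\Lambda_\varepsilon)=\iota(\Lambda_\varepsilon)$.

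The vector fields in (4.12) satisfy
$$\tilde y-y=(t-t_0)^j\big[v^\top\Delta v+O(|t-t_0|+|P-P_0|)\big],\qquad\tilde{\mathcal N}-\mathcal N=O(|t-t_0|^j).$$
By (4.13), they differ by $O(\varepsilon^{2j})$ along the curve issued from $\Lambda_\varepsilon$. Gronwall's inequality shows that the two curves differ by $O(\varepsilon^{2j+1})$ for $|\sigma|\le3\varepsilon$. Integrating the first equation in (4.12) for both curves gives
$$\tilde{\mathbf t}(\sigma_*)-t_0=\tilde{\mathbf t}(\sigma_*)-\mathbf t(\sigma_*)=\varepsilon^{2j+1}\beta^{2j}\,v^\top\Delta v\int_0^2\big(\tfrac12x^2-x\big)^jdx+O(\varepsilon^{2j+2}). \tag{4.15}$$
The integrand has constant sign on $(0,2)$, so the leading coefficient is nonzero.

On the other hand, the equality $\tilde\iota(\Lambda_\varepsilon)=\iota(\Lambda_\varepsilon)$ gives
$$\tilde{\mathbf P}(\tilde\sigma_*)=\mathbf P(\sigma_*)=\tilde{\mathbf P}(\sigma_*)+O(\varepsilon^{2j+1}).$$
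Since $\partial_\sigma\tilde{\mathbf P}=ee^\top+O(\varepsilon)$ and $e\ne0$, it follows that $\tilde\sigma_*-\sigma_*=O(\varepsilon^{2j+1})$. Since $\partial_\sigma\tilde{\mathbf t}=O(\varepsilon)$ and $\tilde{\mathbf t}(\tilde\sigma_*)=t_0$, we get $\tilde{\mathbf t}(\sigma_*)-t_0=O(\varepsilon^{2j+2})$. This contradicts (4.15).

Hence $t_0=0$. ∎

## 5 Conclusion

For a uniformly convex backward stochastic LQ problem, the efficient frontier near zero determines the flow map of the Riccati equation. Under the regularity and coupling conditions of Theorems 4.4 and 4.9, and with the other coefficients known, this map determines the weight on $Z$ over the whole horizon. For a scalar state, the frontier near zero is equivalent to three numbers and a Loewner hull, and the Hölder threshold $1/2$ is sharp.

These are uniqueness results, and no stability estimate is claimed. We have not determined whether piecewise analyticity can be replaced by Hölder continuity for a vector state, nor what happens when the coupling matrix is skew-symmetric and nonzero.
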